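# Comparing Arbitrary Windows of a Time Series Within 1+ε Using a Pool Whose Size Bound Is Independent of ε

Claude

*Autonomous unpublished manuscript*

## Abstract

Searching a time series for periodic or typical behavior requires many comparisons between windows of arbitrary position and length. Indyk, Koudas and Muthukrishnan (VLDB 2000) showed how to make these comparisons from a precomputed pool of sketches. For a series of length $n$ and failure probability $\delta$ per comparison, let $k=\epsilon^{-2}\log(1/\delta)$. Their pool holds $O(nk\log n)$ numbers and takes $O(nk\log^2 n)$ time to build. It gives a squared Euclidean distance to within a factor $2+O(\epsilon)$ in $O(k)$ time.

In the same model of unit-cost arithmetic, we obtain the factor $1\pm\epsilon$ from a pool of $O(n\log(1/\delta))$ numbers, built in $O(n\log n\log(1/\delta))$ time. Both bounds are smaller by a factor $\epsilon^{-2}\log n$. A comparison takes $O(k+\log^{(h)}n)$ time, where $\log^{(h)}$ is any fixed iterate of the logarithm. This is $O(k)$ when $\delta\le 1/n$.

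This pool answers queries about pairs of windows. When every window needs its own linear sketch, we show separately that the factor 2 can be removed within the original resource bounds. As an application, we compute a $(1+\epsilon)$-approximate relaxed period under the sum of squares distance in $O(\epsilon^{-1}n\log^2 n)$ time, with high probability.

## 1 Introduction

Traffic counters, price feeds and sensors produce sequences far too long to inspect by hand. An analyst may want to know whether such a sequence nearly repeats, or which stretch of it is most typical. The right time scale is seldom known in advance. Answering these questions therefore takes a large number of comparisons between windows, at all positions and of all lengths.

Indyk, Koudas and Muthukrishnan [14], henceforth IKM, made these comparisons fast with a *pool* of sketches. They store $k$ random projections of every window whose length is a power of two. The sketch of any other window is the sum of the sketches of two overlapping stored windows. Their main theorem [14, Theorem 5.1] says that the squared distance between two such sketches is likely to lie between $1-\epsilon$ and $2(1+\epsilon)$ times the true value.

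The factor 2 does not shrink as $k$ grows. The standard remedy, used for instance in [20], cuts a window into disjoint pieces according to the binary expansion of its length. This multiplies the query time by $\log n$. A more serious cost remains in either version: the pool is larger than the data by a factor $k\log n$, which is quadratic in $1/\epsilon$.

We remove the factor 2, and we remove $\epsilon$ from the bounds on space and preprocessing. In the table, $k=\epsilon^{-2}\log(1/\delta)$, where $\delta$ is the failure probability of one query. The integer $h\ge1$ is fixed, and constant factors are omitted.

| Method | Estimate / truth | Pool size | Preprocessing | Query |
|---|---|---|---|---|
| IKM [14] | $[1-\epsilon,\,2(1+\epsilon)]$ | $nk\log n$ | $nk\log^2 n$ | $k$ |
| Binary expansion | $1\pm\epsilon$ | $nk\log n$ | $nk\log^2 n$ | $k\log n$ |
| Theorem 5.1 | $1\pm\epsilon$ | $nk\log n$ | $nk\log^2 n$ | $k$ |
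| **Theorem 5.3** | $1\pm\epsilon$ | $n\log(1/\delta)$ | $n\log n\log(1/\delta)$ | $k+\log^{(h)}n$ |

The first three methods produce a linear sketch of each window. Theorem 5.3, our main result, takes two windows and returns an estimate of their distance, which is the operation that the trend algorithms of [14] use. Its pool is built for a given $\epsilon$. For constant $\delta$ it has linear size, however small $\epsilon$ is.

Section 2 illustrates the two obstacles, and Section 3 fixes notation. Section 4 gives an exact algorithm that we need for long periods. Section 5 constructs the pools and applies them to relaxed periods and average trends. Section 6 discusses memory and arithmetic. Section 7 treats $L_p$ and Hamming distances, at a polylogarithmic cost in query time. Section 8 reviews related work and the origins of our tools, and Section 9 concludes.

## 2 Examples of the Obstacles

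**Overlap.** The IKM sketch of a window of length 5 adds independent sketches of its first four and last four entries. A difference $(1,0,0,0,0)$ between two windows is counted once, and a difference $(0,0,1,0,0)$ is counted twice. No rescaling corrects both. The error persists because all coordinates of the sketch overcount the same positions. ∎

**Concentrated differences.** We could dispense with the pool and compare two windows at $k$ random positions. This works if their difference is evenly spread, but fails if they differ in one place. Our plan is to filter the series so that differences become spread out, and then to sample. The filtering must preserve distances exactly. It must also keep out the values just outside the two windows, which may be arbitrarily large. ∎

## 3 Definitions

Let $V[0..n)$ be a real time series, with $n\ge2$. Intervals contain only integers, and vectors are extended by zeros when necessary. We write $\|\cdot\|$ for the Euclidean norm, and $x_J$ for $x$ with its entries outside $J$ set to zero. Logarithms have base 2, and $\log^{(h)}$ is the $h$-fold iterate of $t\mapsto\max(1,\log t)$. Throughout, $\epsilon,\delta\in(0,1/2]$.

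**Definition 1.** A *query* $(i,j,L)$ names two windows $V[i..i+L)$ and $V[j..j+L)$ contained in $V$. Its *difference* is $x=V[i..i+L)-V[j..j+L)$, indexed by $[0,L)$. Its *value* is $\Delta=\|x\|^2$.

Every subinterval of $[0,L)$ defines a shorter query, which we call a *piece*. The values of the pieces in a partition add up to $\Delta$.

**Definition 2** (from [14], with the sum of squares distance). For a length $T$, let $v_i=V[iT..(i+1)T)$ for $0\le i<\lfloor n/T\rfloor$, and let
$$C^i(T)=\sum_j\|v_i-v_j\|^2 .$$
Over a given range of $T$, a *relaxed period* minimizes $C^0(T)$, and an *average trend* minimizes $C^i(T)$ over both $i$ and $T$.

As in [14], an arithmetic operation or a random draw takes unit time, and space is counted in stored numbers. The series and the queries do not depend on our random choices.

## 4 Exact Algorithms

A query can be answered exactly in $O(L)$ time. The queries that arise for relaxed periods can also be answered in batches.

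**Lemma 4.1.** *Given $j\ge1$, the values $\|v_0-v_j\|^2$ for all $T\le n/(j+1)$ can be computed exactly in $O(n\log^2 n)$ total time.*

**Proof.** Prefix sums give the squared norms, so it suffices to compute $\sum_{t<T}V[t]V[jT+t]$. Consider the highest bit in which $t$ and $T$ differ. It assigns to each pair $t<T$ a unique power of two $B$ and a unique multiple $a$ of $2B$ such that $t\in[a,a+B)$ and $T\in[a+B,a+2B)$.

Fix $B$ and $a$ with $a+B\le n/(j+1)$. Their contributions, for all $T$, are entries of the correlation of $V[a..a+B)$ with a stretch of $V$ of length at most $(j+1)B$. The Fast Fourier Transform computes these in $O((j+1)B\log n)$ time. There are $O(\log n)$ choices of $B$, each with at most $n/((j+1)B)$ choices of $a$. ∎

## 5 Sketching Approach

We proceed in five steps.

1. We remove the factor 2 by letting different coordinates of a sketch err at different positions.
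2. We construct a random filter network that spreads out any fixed vector.
3. We express the squared norm of a window exactly in terms of outputs of this network. Sampling these outputs gives sketches of every accuracy from one pool.
4. We discard all but $O(n)$ numbers and speed up the sampling.
5. We apply the result to representative trends.

Steps 2 to 5 do not depend on step 1.

### 5.1 Sketch of a Window from Two Lookups

Fix a dimension $k$. For every power of two $w\le n/k$, draw independent standard Gaussian vectors $g_{w,c}\in\mathbb R^{cw}$ for $1\le c\le k$, and $g'_{w,c}\in\mathbb R^{cw}$ for $0\le c<2k$. Store $V$, and the inner product of each of these vectors with every window of the same length. This takes $O(k\log n)$ convolutions. The pool thus has size $O(nk\log n)$ and is built in $O(nk\log^2n)$ time.

A vector $u$ of length $L<k$ serves as its own sketch. For $L\ge k$, let $w$ be the power of two with $k\le L/w<2k$, and put $N=\lfloor L/w\rfloor$. For $1\le c\le k$ define
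$$S'(u)[c]=\frac1{\sqrt k}\Big(\big\langle g_{w,c},\,u[0..cw)\big\rangle+\big\langle g'_{w,N-c},\,u[L-(N-c)w..L)\big\rangle\Big).$$
If $u$ is a window of $V$, both terms are in the pool.

**Theorem 5.1.** *If $k\ge6/\epsilon^2$, then for any $u,v\in\mathbb R^L$,*
$$(1-\epsilon)\|u-v\|^2\le\|S'(u)-S'(v)\|^2\le(1+\epsilon)\|u-v\|^2$$
*with probability at least $1-2e^{-\epsilon^2k/6}$. In particular, for a set $\mathcal L\subset\mathbb R^L$ of at least two vectors and $k=\lceil6\epsilon^{-2}\ln(2|\mathcal L|^2)\rceil$, the inequalities hold for all pairs together with probability at least $1/2$.*

**Proof.** Put $x=u-v$ and $\Delta=\|x\|^2$. We may assume $L\ge k$ and $\Delta>0$. Let $\rho=L-Nw<w$. Coordinate $c$ uses every position once, except that it omits $P_c=[cw,cw+\rho)$. The intervals $P_c$ are pairwise disjoint.

Different coordinates use different Gaussian vectors. Hence $\|S'(x)\|^2$ is distributed as $\sum_ca_cz_c^2$, where the $z_c$ are independent standard normal variables and $a_c=(\Delta-\|x_{P_c}\|^2)/k$. We have
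$$(1-1/k)\Delta\le\sum_ca_c\le\Delta,\qquad \|a\|\le\Delta/\sqrt k,\qquad \|a\|_\infty\le\Delta/k .$$
By the inequality of Laurent and Massart [15, Lemma 1], for nonnegative $a_c$ and any $t>0$,
$$-2\|a\|\sqrt t\le\sum_ca_c(z_c^2-1)\le2\|a\|\sqrt t+2\|a\|_\infty t$$
with probability at least $1-2e^{-t}$. Take $t=\epsilon^2k/6$. The relative error is then at most $2\epsilon/\sqrt6+\max(1/k,\epsilon^2/3)\le\epsilon$. The last claim is a union bound. ∎

### 5.2 Spreading a Vector

The preceding pool pays for $k$ filters at every scale. We now use only 16, called *channels*.

Let $H$ be a $16\times16$ Hadamard matrix, so that its entries are $\pm1$ and $H/4$ is orthogonal. For each *level* $r\ge0$, draw a diagonal matrix $\Sigma_r$ of random signs. For each channel $c$, draw a delay $d_{r,c}$ uniformly from $[0,2^r)$. All these choices are independent, and together they form the *network*.

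For a finitely supported $u:\mathbb Z\to\mathbb R$, define vectors $X^u_r[s],Y^u_r[s]\in\mathbb R^{16}$ by
$$X^u_0[s]=(u[s],0,\dots,0),\qquad Y^u_r[s]=\tfrac14H\Sigma_rX^u_r[s],\qquad X^u_{r+1}[s,c]=Y^u_r[s+d_{r,c},\,c].$$
The following facts hold for every choice of the network, by induction on $r$.

- The map $u\mapsto Y_r^u$ is linear and commutes with shifts.
- $X_r^u[s]$ and $Y_r^u[s]$ depend only on $u[s..s+2^r)$.
- $\|Y^u_r[s]\|=\|X^u_r[s]\|$ and $\sum_s\|X_r^u[s]\|^2=\|u\|^2$.

The next lemma says that level $r$ spreads this total over at least about $2^r$ entries.

**Lemma 5.1.** *For every fixed $u$ and $r$, we have $\ \mathbb E\sum_{s,c}Y_r^u[s,c]^4\le2^{1-r}\|u\|^4$.*

**Proof.** Drop the superscript. Let $e_s=\|X_r[s]\|^2$ and $\Phi_r=\sum_se_s^2$, and condition on the levels below $r$. The entry $Y_r[s,c]$ is a sum of terms with independent random signs and has variance $e_s/16$. Its fourth moment is therefore at most $3e_s^2/256$. By Cauchy–Schwarz,
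$$\mathbb E\big[Y_r[s,c]^2\,Y_r[s',c']^2\big]\le\tfrac3{256}\,e_se_{s'}\qquad\text{for all }s,s',c,c'. \tag{1}$$
The delays are independent of $\Sigma_r$, so
$$\mathbb E\,\Phi_{r+1}\le\frac3{256}\sum_{c,c'}\mathbb E\sum_se_{s+d_{r,c}}\,e_{s+d_{r,c'}} .$$
For $c=c'$ the inner sum equals $\Phi_r$. For $c\ne c'$, the difference of the two delays takes each value with probability at most $2^{-r}$. The expected inner sum is then at most $2^{-r}(\sum_se_s)^2=2^{-r}\|u\|^4$. Removing the conditioning gives
$$\mathbb E\,\Phi_{r+1}\le\tfrac3{16}\,\mathbb E\,\Phi_r+3\cdot2^{-r}\|u\|^4 .$$
Since $\Phi_0\le\|u\|^4$ and $30/16+3\le5$, induction gives $\mathbb E\,\Phi_r\le10\cdot2^{-r}\|u\|^4$. By (1), the expectation in the lemma is at most $\frac3{16}\mathbb E\,\Phi_r\le 2^{1-r}\|u\|^4$. ∎

### 5.3 Sketches of Every Accuracy from One Pool

A high-level output near the end of a window depends on values outside the window. We therefore use low levels near the ends and higher levels toward the middle.

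Fix a length $L$, and put
$$\alpha_r=2^{r+1}-2,\qquad I_r=[\alpha_r,\,L-\alpha_r).$$
Call $R\ge0$ *admissible* if $2\alpha_R\le L$. Given an admissible $R$, we define sets of pairs $(s,c)$ called *strata*. Each has a level, a start $s_0$, and a support interval $J$. All supports are understood to be intersected with $[0,L)$.

- For $r<R$, the *left stratum* of level $r$ consists of the pairs with $\alpha_r\le s<\alpha_{r+1}+d_{r,c}$. It has $s_0=\alpha_r$ and $J=[\alpha_r,\alpha_{r+1}+2^{r+1})$.
- For $r<R$, the *right stratum* of level $r$ consists of the pairs with $L-\alpha_{r+1}+d_{r,c}\le s<L-\alpha_r$. It has $s_0=L-\alpha_{r+1}$ and $J=[L-\alpha_{r+1},L-2^r]$.
- Cut $I_R$, from the left, into blocks of $2^R$ positions, the last possibly shorter. Each block, with all 16 channels, is a *central stratum* of level $R$. Its start is its first position, and $J=[s_0,s_0+2^{R+1})$.

Starts and supports do not depend on the network. For $x\in\mathbb R^L$, the *energy* of a stratum $A$ of level $r$ is
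$$\mu_A=\sum_{(s,c)\in A}Y_r^x[s,c]^2.$$
A *probe* of $A$ picks $s\in[s_0,s_0+2^{r+2})$ and a channel $c$ uniformly at random. It returns
$$\xi_A=\begin{cases}2^{(r+6)/2}\,Y_r^x[s,c]&\text{if }(s,c)\in A,\\0&\text{otherwise.}\end{cases}$$

**Lemma 5.2.** *For every $x\in\mathbb R^L$ and every admissible $R$:*

*(a) For every network, $\sum_A\mu_A=\|x\|^2$.*

*(b) If $(s,c)$ belongs to a stratum $A$ of level $r$, then $[s,s+2^r)\subseteq J_A\subseteq[0,L)$. Every position belongs to at most six supports.*

*(c) $\mathbb E[\xi_A^2\mid\text{network}]=\mu_A$ and $\mathbb E\,\xi_A^4\le128\|x_{J_A}\|^4$.*

**Proof.** (a) Let $r<R$. In channel $c$, the interval $I_r$ is the disjoint union of the positions of the left stratum, the interval $I_{r+1}+d_{r,c}$, and the positions of the right stratum. Thus
$$\sum_{s\in I_r}\|X_r^x[s]\|^2=\sum_{s\in I_r}\|Y_r^x[s]\|^2=\mu_{\text{left},r}+\mu_{\text{right},r}+\sum_{s\in I_{r+1}}\|X_{r+1}^x[s]\|^2 .$$
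The sum over $I_0$ is $\|x\|^2$, and the sum over $I_R$ is the total energy of the central strata. The identity follows by telescoping.

(b) Every position $s$ of a level-$r$ stratum lies in $I_r$. Hence $s\ge0$ and $s+2^r-1\le L-2^r<L$. The containment now follows from the definitions of the supports.

If $t$ is in the left support of level $r$, then $2^{r+1}\le t+2<3\cdot2^{r+1}$. If $t$ is in the right support of level $r$, then $2^r\le L-t<4\cdot2^r$. Each condition holds for at most two values of $r$. Also, $t$ is in at most two central supports.

(c) The probe chooses among $2^{r+6}$ pairs, which include all of $A$. This gives the first identity, and also
$$\mathbb E[\xi_A^4\mid\text{network}]=2^{r+6}\sum_{(s,c)\in A}Y_r^x[s,c]^4 .$$
By (b), these entries are unchanged when $x$ is replaced by the fixed vector $x_{J_A}$. Apply Lemma 5.1 to that vector. ∎

Writing $\Delta=\|x\|^2$, we obtain from (b) and (c)
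$$\sum_A\|x_{J_A}\|^2\le6\Delta,\qquad\sum_A\mathbb E\,\xi_A^4\le768\Delta^2 . \tag{2}$$

The *full pool* consists of $Y_r^V[s]$ for $0\le s<n$ and $0\le r\le\log n$. Each level is computed from the previous one in $O(n)$ time, since the entries with $s\ge n$ vanish. If $x=V[i..i+L)$, then part (b) gives $Y_r^x[s,c]=Y_r^V[i+s,c]$ on every stratum. A probe of a window thus takes one lookup, and a probe of a query's difference takes two.

To define a sketch, take the largest admissible $R$. Then $R\le\log L$ and $|I_R|<2^{R+2}$, so there are at most four central strata. Let
$$z(x)=\sum_A\sigma_A\xi_A ,$$
with independent probes and independent random signs $\sigma_A$. Once the random choices are fixed, $z$ is a linear function of $x$. Put
$$S(x)=K^{-1/2}\big(z_1(x),\dots,z_K(x)\big),$$
where the $z_i$ are copies of $z$ that share the network and are otherwise independent.

**Theorem 5.2.** *The full pool has size $O(n\log n)$ and is built in $O(n\log n)$ time. For any $K$ and $L$ chosen afterwards, the linear sketch $S$ of any window of length $L$ can be computed from it in $O(K\log(2L))$ time. For every $x\in\mathbb R^L$, with $\Delta=\|x\|^2$,*
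$$\mathbb E[z(x)^2\mid\text{network}]=\Delta,\qquad\mathbb E\,z(x)^4\le771\Delta^2,\qquad\mathbb E\big(\|S(x)\|^2-\Delta\big)^2\le771\Delta^2/K .$$

**Proof.** The resource bounds follow from the construction. Condition on the network. The random signs cancel the cross terms, so the mean of $z^2$ is $\sum_A\mu_A=\Delta$. Likewise, the mean of $z^4$ is at most $3\Delta^2+\sum_A\mathbb E[\xi_A^4\mid\text{network}]$, and (2) gives the second claim.

Given the network, the $z_i^2$ are independent and have mean exactly $\Delta$. The conditional mean squared error of their average is therefore at most $\mathbb E[z^4\mid\text{network}]/K$. Now average over the network. ∎

The exactness of Lemma 5.2(a) is essential here. Any bias introduced by the shared network would remain however large we made $K$.

### 5.4 Reducing the Pool to Linear Size

We now keep only $O(n)$ numbers per network and remove the logarithm from the query time. Most of the data will be kept only near a sparse set of positions, a standard *difference cover* [4, 6].

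For integers $B,\tau\ge1$, call $s$ a *$(B,\tau)$-anchor* if $s'=\lfloor s/B\rfloor$ satisfies $\tau\mid s'$ or $(s'\bmod\tau^2)<\tau$. If $B\tau^2\le n$, the anchors in $[0,n]$ lie in $O(n/(B\tau))$ blocks of length $B$. Data attached to these blocks can be addressed in constant time, using the index $s'/\tau$ in the first case and $(\lfloor s'/\tau^2\rfloor,\ s'\bmod\tau^2)$ in the second.

**Lemma 5.3.** *Given a query with $L\ge B\tau^2$, one can find $0\le a\le b\le L$, deterministically and in constant time, such that $a<B\tau^2$, $\ L-b<B\tau^2$, $\ B\tau^2$ divides $b-a$, and $i+a,\ j+a,\ i+b,\ j+b$ are all $(B,\tau)$-anchors.*

**Proof.** Let $i'=\lfloor i/B\rfloor$ and $j'=\lfloor j/B\rfloor$. Put $f=(i'-j')\bmod\tau$ and $a'=(f-i')\bmod\tau^2$. Then $(i'+a')\bmod\tau^2=f<\tau$, and $\tau$ divides $j'+a'$. Take $a=Ba'$ and $b=a+B\tau^2\lfloor(L-a)/(B\tau^2)\rfloor$. The claim for $b$ holds because the set of anchors has period $B\tau^2$. ∎

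We call $[a,b)$ the *middle piece*, and $[0,a)$ and $[b,L)$ the *end pieces*. Empty pieces are ignored.

**Long windows.** Here anchors can be so sparse that we can afford to store sums of probes at each of them.

**Lemma 5.4.** *Let $2\le\Lambda\le n$, let $K\ge1$ be an integer, and put $\tau=K\lceil\log\Lambda\rceil$. There is a table of $O(n)$ numbers with the following property. Every query of length at most $\Lambda$ splits, deterministically and in constant time, into at most two pieces shorter than $\tau^2$ and at most one further piece. For the further piece, the $K$-dimensional sketches of Theorem 5.2 of both windows can be computed from the table in $O(K)$ time.*

**Proof.** A query shorter than $\tau^2$ is left whole, so we may assume $\tau^2\le\Lambda$. Longer queries are cut by Lemma 5.3 with $B=1$.

For each of the $K$ coordinates and each level up to $\log\Lambda$, draw the probe choices in advance. These are a sign, an offset $s-s_0$ and a channel for each of the left stratum, the right stratum and the four possible central strata. For each fixed window length, this yields the distribution of Theorem 5.2.

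The position of a left probe relative to the beginning of the window does not depend on the window's length. Neither does its membership in the stratum. The same is true of a right probe relative to the end of the window. For every anchor $y\in[0,n]$, every $R\le\log\Lambda$ and every coordinate, we can therefore store six numbers:

- the signed sum of the left probes of levels below $R$, for a window $V[y..\cdot)$;
- the signed sum of the right probes of levels below $R$, for a window $V[\cdot..y)$;
- the four entries of $Y_R^V$ addressed by the central probes, for a window $V[y..\cdot)$.

Entries at positions outside $[0,n)$ may be replaced by zero, since no valid query uses them. The table has size $O((n/\tau)K\log\Lambda)=O(n)$.

Both windows of the middle piece begin and end at anchors. A coordinate of the sketch of such a window is obtained from one left sum, one right sum, and those central probes that fall in their strata. This takes constant time. ∎

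**Short windows.** Lemma 5.4 does not help with windows shorter than $K^2$, and we cannot afford to read them. For these we use few strata. We first find out roughly where the distance is concentrated, and then distribute the probes accordingly.

**Lemma 5.5.** *Fix constants $\gamma\ge1$ and $\eta>0$. Let $K\ge2$ be an integer and let $2\le\Lambda\le\min(n,\gamma K^4)$. There is a table of $O(n)$ numbers from which any query of length at most $\Lambda$ receives, in $O(K)$ time, an estimate $\hat\Delta$ with*
$$\Pr\big[\,|\hat\Delta-\Delta|>\epsilon\Delta\,\big]\le\eta+\frac{13824}{\epsilon^2K}.$$

**Proof.** *The table.* Let $\lambda=\max(2,\lceil\log\Lambda\rceil)=O(\log K)$. Let $G\ge2$ be the least power of two that is at least $K^{1/4}$. Consider the block sizes $B=G,G^2,\dots$ with $B\lambda^2\le\Lambda$. There are at most $16+\log\gamma$ of them.

Store $Y_0^V$ at all positions. For each block size $B=2^R$, store $Y_R^V$ at all positions. Also store the levels below $R$ at the positions within distance $3B$ of a $(B,\lambda)$-anchor in $[0,n]$. There are $O(n/\lambda)$ such positions, and $R\le\lambda$. The total size is therefore $O(n)$.

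*The strata of a query.* Go through the block sizes in decreasing order, keeping a list of pending pieces. Initially the list contains the whole query. We maintain that, when size $B$ is reached, all pending pieces are shorter than $GB\lambda^2$. This holds for the largest size by its maximality.

At size $B=2^R$, cut every pending piece of length at least $B\lambda^2$ by Lemma 5.3, with $\tau=\lambda$. The end pieces remain pending, which maintains the invariant. A nonempty middle piece has length at least $B\lambda^2\ge4B>2\alpha_R$, so $R$ is admissible for it. We take its strata for this $R$, of which there are at most $2R+G\lambda^2$. The left and right strata lie within distance $3B$ of the ends of the piece, and these ends are anchors in both windows. Hence every entry needed by a probe is stored.

At the end, all pending pieces are shorter than $G\lambda^2$. This is also true if there were no block sizes. For these pieces take $R=0$, which gives one stratum per position.

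Only $O(1)$ pieces arise. Thus every query of length at most $\Lambda$ has at most $m$ strata, where
$$m=O(G\lambda^2)=O(K^{1/4}\log^2K).$$
They can be listed in $O(m)$ time, and each can be probed in constant time. The pieces partition the query and do not depend on the network. So the energies sum to $\Delta$, and (2) holds for the whole list.

*A rough estimate.* Probe each stratum $N=\lceil3072m/\eta\rceil$ times, average the squared probes within each stratum, and add the averages. Given the network, the result has mean $\Delta$. By (2), its mean squared error is at most $768\Delta^2/N$. By Chebyshev's inequality it lies in $[\Delta/2,3\Delta/2]$, except with probability at most $\eta/m$. The cost is $O(m^2)$.

*The final estimate.* If $\Delta=0$, every probe is zero and the procedure below returns zero. Assume therefore that $\Delta>0$.

The support $J_A$ of each stratum is itself a query of length at most $\Lambda$. Compute a rough estimate $w_A$ of its value $\|x_{J_A}\|^2$. The total cost is $O(m^3)=O(K^{3/4}\log^6K)=O(K)$. Let $\mathcal G$ be the event that every $w_A$ lies between $1/2$ and $3/2$ times its target. Then $\Pr[\mathcal G]\ge1-\eta$.

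Put $W=\sum_Aw_A$ and $N_A=1+\lfloor Kw_A/W\rfloor$, with $N_A=1$ if $W=0$. Let $\hat\Delta$ be the sum over $A$ of the average of $N_A$ fresh squared probes of $A$. This uses at most $m+K$ probes. On $\mathcal G$ we have $0<W\le9\Delta$ by (2), and so
$$N_A\ge\frac{K\|x_{J_A}\|^2}{18\Delta}. \tag{3}$$

Condition on the network and on the rough estimates. Then $\hat\Delta$ has mean $\Delta$ and variance at most $\sum_A\mathbb E[\xi_A^4\mid\text{network}]/N_A$. Strata with $x_{J_A}=0$ contribute nothing. The right side of (3) is not random, so we may substitute it before averaging over the network:
$$\mathbb E\big[(\hat\Delta-\Delta)^2\mathbf 1_{\mathcal G}\big]\le\sum_{A:\,x_{J_A}\ne0}\frac{18\Delta\cdot128\|x_{J_A}\|^4}{K\|x_{J_A}\|^2}\le\frac{13824\,\Delta^2}{K}.$$
Markov's inequality completes the proof. ∎

Combining the two tables gives our main result.

**Theorem 5.3.** *Fix an integer $h\ge1$. Given $V$, $\epsilon$ and $\delta$, one can build a pool of $O(n\log(1/\delta))$ numbers in $O(n\log n\log(1/\delta))$ time with the following property. For any query $(i,j,L)$, the pool yields an estimate $\hat\Delta$ in time*
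$$O\big(\epsilon^{-2}\log(1/\delta)+\log^{(h)}n\big),$$
*and with probability at least $1-\delta$,*
$$(1-\epsilon)\Delta\le\hat\Delta\le(1+\epsilon)\Delta,\qquad\text{where }\Delta=\|V[i..i+L)-V[j..j+L)\|^2 .$$
*The hidden constants depend only on $h$.*

**Proof.** Set $\eta=2^{-h-5}$ and $K=\lceil13824/(\eta\epsilon^2)\rceil$. Define
$$\Lambda_0=n,\qquad\Lambda_{t+1}=\min\big(\Lambda_t,\ (K\lceil\log\Lambda_t\rceil)^2\big).$$
Store $V$, draw a network, and build the table of Lemma 5.4 for each of $\Lambda_0,\dots,\Lambda_h$.

Split a query with the first table, split the pieces left without sketches with the second table, and so on. This produces fewer than $2^{h+1}$ sketched pieces and at most $2^{h+1}$ remaining pieces. The remaining pieces have length at most $\Lambda_{h+1}$. By Theorem 5.2, each sketched piece is estimated within $1\pm\epsilon$, except with probability at most $771/(\epsilon^2K)\le\eta$.

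Induction on $t$ gives $\log\Lambda_t=O(\log K+\log^{(t+1)}n)$. Therefore
$$\Lambda_{h+1}=O\big(K^2(\log K+\log^{(h+1)}n)^2\big).$$
There are two cases.

- If $K\ge\log^{(h+1)}n$, then $\Lambda_{h+1}=O(K^4)$. We build the table of Lemma 5.5 for $\Lambda_{h+1}$ and use it on the remaining pieces. Each estimate fails with probability at most $2\eta$.
- Otherwise $\Lambda_{h+1}=O((\log^{(h+1)}n)^4)=O(\log^{(h)}n)$. We evaluate the remaining pieces exactly from $V$.

With probability at least $1-2^{h+2}\cdot2\eta=3/4$, every piece is estimated within $1\pm\epsilon$. The values of the pieces are nonnegative, so the sum of the estimates is then within $1\pm\epsilon$ of $\Delta$.

There are $O(1)$ tables, each of size $O(n)$. To fill them, compute the levels of the network in order. At each level, copy the required entries and extend the stored sums by one term. This takes $O(n\log n)$ time in all.

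Finally, take $O(\log(1/\delta))$ independent copies and return the median estimate. Hoeffding's inequality bounds the failure probability by $\delta$. Each copy spends $O(K)$ time on a query, apart from exact evaluation. All copies split the query in the same way, so the exact evaluation is performed only once. ∎

### 5.5 Application to Representative Trends

IKM find a relaxed period within a factor $2+\epsilon$ in $O(\epsilon^{-2}n\log^3n)$ time in the worst case. Since our preprocessing cost does not grow with $1/\epsilon$, we can lower the exponent of $1/\epsilon$ as well as the approximation factor.

**Theorem 5.4.** *For the sum of squares distance, each of the following can be done with success probability at least $1-1/n$:*

*(a) estimate all the values $C^0(T)$ within $1\pm\epsilon$ in $O(\epsilon^{-1}n\log^2n)$ time;*

*(b) estimate all the values $C^i(T)$ within $1\pm\epsilon$ in $O(\epsilon^{-2}n\log^2n)$ time.*

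*Within these respective bounds one finds, in any given range of $T$, a period and a trend whose costs are at most $1+\epsilon$ times those of the relaxed period and the average trend.*

**Proof.** (a) If $T>\epsilon n$, only indices $j<1/\epsilon$ occur in $C^0(T)$. Lemma 4.1 computes all these terms exactly in $O(\epsilon^{-1}n\log^2n)$ time.

For $T\le\epsilon n$, write $\Delta_j=\|v_0-v_j\|^2$ and $C=\sum_j\Delta_j$. There are $O(n\log n)$ pairs $(T,j)$. Apply Theorem 5.3 with accuracy $1/2$, $\delta=n^{-4}$ and $h=1$. In $O(n\log^2n)$ time this gives $w_j\in[\Delta_j/2,3\Delta_j/2]$ for all pairs, except with probability $n^{-2}$. Fix such an outcome, and for each $T$ put $W=\sum_jw_j$. If $W=0$, then $C=0$.

Otherwise, use the full pool of a new network. A *sample* picks $j$ with probability $w_j/W$ and returns $z(v_0-v_j)^2\,W/w_j$, using fresh probes and signs. With prefix sums of the $w_j$, this takes $O(\log n)$ time. By Theorem 5.2, a sample has mean $C$ given the network, and its second moment is at most
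$$771\,W\sum_{j:\,w_j>0}\Delta_j^2/w_j\le2313\,C^2 .$$
Samples are independent given the network. Hence the average of $O(\epsilon^{-2})$ of them is within $1\pm\epsilon$ of $C$ with probability at least $3/4$.

Take the median over $O(\log n)$ networks, each shared by all $T$, so that each $T$ fails with probability at most $n^{-3}$. The networks cost $O(n\log^2n)$ time. The samples cost $O(\epsilon n\cdot\epsilon^{-2}\log^2n)$ time.

(b) Take $K=\lceil3084/\epsilon^2\rceil$. Store the numbers of Lemma 5.4, with $\Lambda=n$, at every position rather than only at anchors. This takes $O(nK\log n)$ time. The sketch of each of the $O(n\log n)$ windows $v_i$ is then available in $O(K)$ time. For each $T$, the identity
$$\sum_j\|S(v_i)-S(v_j)\|^2=\lfloor n/T\rfloor\,\|S(v_i)\|^2-2\Big\langle S(v_i),\sum_jS(v_j)\Big\rangle+\sum_j\|S(v_j)\|^2$$
gives an estimate of every $C^i(T)$ in $O(K)$ time per window. By Theorem 5.2 and Minkowski's inequality, its root mean squared error is at most $\sqrt{771/K}\,C^i(T)\le\epsilon C^i(T)/2$. It is therefore accurate with probability at least $3/4$. Take medians over $O(\log n)$ repetitions.

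For the last claim, run (a) or (b) with accuracy $\epsilon/3$ and choose the candidate with the smallest estimate. ∎

## 6 Implementation Issues

**Computing the pool.** Each level of the network is obtained from the preceding one by a sequential scan of its 16 channels. Only two consecutive levels are needed at a time. One copy of the pool of Theorem 5.3 is therefore built with $O(\log n)$ passes and $O(n)$ working space.

**Arithmetic.** Sections 5.2 to 5.4 use neither Gaussian variables nor Fourier transforms. If $V$ consists of $O(\log n)$-bit integers, then so does $4^{r+1}Y_r^V$. The square root in a probe can be avoided by doubling its range of positions when $r$ is odd, and using the multiplier $2^{(r+7)/2}$. This only doubles the constant in Lemma 5.2(c). All stored numbers are then exact dyadic rationals of $O(\log n)$ bits.

The constants in our analysis are large, particularly in Lemma 5.5. Our claims are asymptotic, and we report no experiments.

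## 7 Extensions

The network relies on Euclidean geometry. A simpler method handles other distances, if we accept a polylogarithmic factor in the query time. Let $D(u,v)$ be either the Hamming distance or $\sum_t|u[t]-v[t]|^p$ for a fixed $p\in(0,2]$.

We use known sketches with $\kappa=O(\eta^{-2}\log n)$ independent coordinates, each of the form $\sum_tg[t]\varphi(u[t])$. From the sketches of $u$ and $v$, one estimates $D(u,v)$ within $1\pm\eta$ in $O(\kappa)$ time, with failure probability at most $n^{-5}$.

- For exponent $p$, the map $\varphi$ is the identity and $g$ has independent $p$-stable entries. The estimate is the $p$-th power of the suitably scaled median of the absolute coordinate differences [13].
- For the Hamming distance, $g$ consists of random signs as in [3], and $\varphi$ gives each symbol an independent random sign. A squared coordinate difference has mean $2D$ and second moment at most $48D^2$, so a median of means suffices.

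We use these sketches only to decide where to sample.

**Theorem 7.1.** *For each such $D$ there is a pool of $O(n)$ numbers, built in $n\log^{O(1)}n$ time without knowledge of $\epsilon$, with the following property. Given any query and any $\epsilon$, it estimates the distance $D$ between the two windows within $1\pm\epsilon$, in time $\epsilon^{-2}\log^{O(1)}n$ and with probability at least $1-1/n$. Here $p$-th powers and $p$-stable draws are assumed to take unit time.*

**Proof.** Set $\eta=1/(4\lceil\log n\rceil)$, and let $\tau$ be the least power of two that is at least $\kappa\lceil\log n\rceil$. Store $V$. Queries shorter than $\tau^2=\log^{O(1)}n$ are answered exactly, so assume $\tau^2\le n$.

By convolution, compute the sketches of all windows whose length is a power of two. Keep only those starting at $(1,\tau)$-anchors. These occupy $O(n)$ numbers. With probability at least $1-n^{-2}$, the estimates for all pairs of stored windows of equal length are within $1\pm\eta$. Assume this event.

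Cut the query by Lemma 5.3 and evaluate the end pieces exactly. The middle piece splits into $O(\log n)$ pieces whose lengths are powers of two and at least $\tau^2$. These pieces start at anchors in both windows. So do their halves, repeatedly, down to length $\tau^2$.

Consider one such piece $P$, with distance $D(P)$. If its estimate is zero, then $D(P)=0$. Otherwise, repeatedly move to one of the two halves of the current piece, with probability proportional to its estimate. Stop at a piece $Q$ of length $\tau^2$. Let $\pi(Q)$ be the product of the probabilities of the steps taken. Evaluate $D(Q)$ exactly and return $D(Q)/\pi(Q)$.

Every $Q$ with $D(Q)>0$ satisfies
$$\pi(Q)\ge\Big(\frac{1-\eta}{1+\eta}\Big)^{\log n}\frac{D(Q)}{D(P)}\ge\frac{D(Q)}{2D(P)} .$$
The returned value therefore has mean $D(P)$ and lies in $[0,2D(P)]$. By Hoeffding's inequality, the average of $O(\epsilon^{-2}\log n)$ independent descents is within $1\pm\epsilon$ of $D(P)$, except with probability $n^{-3}$. Each descent takes $O(\kappa\log n+\tau^2)$ time. Add the estimates and take a union bound over the pieces. ∎

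## 8 Related Work

The closest work is that of IKM [14], from which we take the problem, the idea of a pool, and the use of convolutions to fill it. Cormode, Indyk, Koudas and Muthukrishnan [8] extended overlapping sketches to tables and to $L_p$ distances, again with a constant factor loss. Cole, Shasha and Zhao [7] use structured random vectors to sketch sliding windows of a fixed length.

Uznański [20] builds sketches of dyadic windows by repeated dimension reduction. He obtains $(1\pm\epsilon)$-approximate Euclidean distances between one pattern and all windows of a text in $O(\epsilon^{-2}n\log^3n)$ time, without Fourier transforms. For the Hamming version of that problem, with pattern and text of comparable length, he recently obtained expected time $\tilde O(n+\epsilon^{-2})$ [21]. These results concern a single pattern, whereas a pool must serve $\Theta(n^3)$ possible queries. Boneh, Fried, Golan and Kraus [5] study exact Hamming distance queries between arbitrary substrings. For constant alphabets they obtain query time $O(q)$ after $\tilde O(n^2/q)$ preprocessing. We know of no earlier structure for arbitrary windows that combines $\tilde O(\epsilon^{-2})$ query time with near-linear space and preprocessing bounds independent of $\epsilon$.

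Several of our tools are borrowed.

- Cascades of orthogonal matrices and delays are the paraunitary filter banks of signal processing [22], and doubling delays go back to Golay's complementary sequences [12]. Random cascades were proposed by de Queiroz [17]. Cascades of Hadamard matrices and irregular delays are used for artificial reverberation by Schlecht and Habets [19].
- Spreading a vector before sampling it is the idea of Ailon and Chazelle [1]. Ailon and Liberty [2] measure the spread by fourth powers, and Romberg [18] spreads by random convolution. Combining terms with random signs follows [3].
- Difference covers are standard in string indexing [4, 6]. Golan et al. [11] keep distance sketches at a sparse set of cyclic shifts. Repeatedly shortening the end pieces is familiar from range queries [23].
- Using a first sample to plan a second is classical in statistics [16]. Section 7 combines dyadic search guided by sketches, as in [9], with the estimation of string distances by sampling, as in [10].

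Our contributions are the staggered omissions of Section 5.1, the exact decomposition of an arbitrary window into strata with controlled fourth moments, and the pools and algorithms built from these.

## 9 Concluding Remarks

The factor 2 in the IKM theorem can be removed at no asymptotic cost. For distance queries, the pool and its construction time can at the same time be reduced by a factor $\epsilon^{-2}\log n$. The query bound is unchanged whenever $\epsilon^{-2}\log(1/\delta)$ is at least a fixed iterated logarithm of $n$.

We prove no lower bounds, and two questions remain. The first is whether the additive term $\log^{(h)}n$ in Theorem 5.3 can be dropped when $\epsilon$ and $\delta$ are constants. The second is whether, for $\delta=1/n$, one pool can have both the $O(n)$ size of Theorem 7.1 and the $O(\epsilon^{-2}\log n)$ query time of Theorem 5.3.
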